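\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Tb}{T^{\mathrm{best}}}
\newcommand{\Ta}{T^{\mathrm{all}}}
\newcommand{\Tl}{T^{\mathrm{last}}}
\renewcommand{\d}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Metastability of replicator-mutator particle systems\\ via thermally assisted tunnelling}
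\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how $N$ particles with Brownian mutations of strength $\sigma$ and killing resampling at rate $V$ escape from a local minimum $a$ of $V$. Their mean-field limit, the replicator-mutator PDE, escapes in time $O(1/\sigma)$. When $\sigma\to0$ and $N\sigma\to\kappa\in(0,\infty)$, the particles need an exponentially long time. We compute the exponent in every dimension and for any finite number of wells. For two wells the logarithm of the escape time is asymptotic to $\inf_E\{N\log(E/V(a))+S_E/\sigma\}$, where $S_E$ is the Agmon distance between the wells at level $E$. Resampling noise lifts the population to an optimal level, and a single lineage tunnels through the rest of the barrier. The result is the analogue of Affleck's formula for thermally assisted quantum tunnelling, with $N$ as inverse temperature. We also determine the time needed to find the global minimum, and show that the equilibrium position of the population follows the Gibbs law $V^{-N}$ on the logarithmic scale. The main tool is a hierarchy of Lyapunov functions which shows that the costs of climbing and of tunnelling add up.
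\end{abstract}

\noindent\textbf{keywords:} Interacting particle systems, Moran model, replicator-mutator equation, metastability, large deviations, Gibbs law

\medskip
\noindent\textbf{MSCcodes:} 60K35, 60F10, 65C35, 92D15, 90C59

\section{Introduction and main results}

Biological populations, genetic algorithms and the walkers of diffusion Monte Carlo all explore a rugged landscape by mutation and selection. For each of them one wants to know how long the population stays in a local optimum, and by which route it leaves. We study both questions for the particle system behind the Replicator-Mutator (RM) PDE
\begin{equation}\label{eq:pde}
\partial_t\rho_t=\frac{\sigma^2}{2}\Delta\rho_t-\big(V-\rho_t(V)\big)\rho_t ,\qquad \rho_t(V)=\int V\d\rho_t .
\end{equation}
The system $\X_t=(X^1_t,\dots,X^N_t)$ consists of $N$ diffusing particles. Particle $i$ is killed at rate $V(X^i_t)$ and replaced by a copy of a uniformly chosen particle. Writing $\x^{i\to j}$ for the configuration $\x$ with $x^i$ replaced by $x^j$, the generator is
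\begin{equation}\label{eq:gen}
\cL f(\x)=\frac{\sigma^2}{2}\sum_{i=1}^N\Delta_{x^i}f(\x)+\frac1N\sum_{i,j=1}^NV(x^i)\big(f(\x^{i\to j})-f(\x)\big).
\end{equation}
This is the Moran, or soft-killing Fleming--Viot, system \cite{DMM}. It is the time-continuous version of the scheme for which Borghi \cite{Borghi} bounded the distance between the empirical measure $\rho^N_t$ and $\rho_t$ over a fixed time horizon.

The PDE does not answer our questions. Its solution started at a point $a$ satisfies
\[
\exp\Big(-\int_0^t\rho_s(V)\,\d s\Big)=\E\exp\Big(-\int_0^tV(a+\sigma B_s)\,\d s\Big),
\]
with $B$ a Brownian motion. Keep only the paths that travel to a global minimum in time $1/\sigma$ and then stay near it. By \eqref{eq:tube} below, the average of $\rho_s(V)$ over $[0,T/\sigma]$ is at most $\min V+C/T+o(1)$ as $\sigma\to0$. So the PDE leaves every non-global well in time $O(1/\sigma)$, by amplifying a mass far smaller than that of one particle.

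A finite population has two other ways out. Resampling noise can carry all of it over the barrier, at a cost of order $N$. Alternatively, one line of descent can cross while the others stay behind, at a cost of order $1/\sigma$. The two mechanisms compete when $N$ is of order $1/\sigma$. We will see that the escape time is in general given by neither of them, because it is cheaper to combine the two.

\subsection{Contribution}

\begin{assumption}\label{asm}
The state space is $\Rd$ or a flat $d$-dimensional torus. The potential $V$ is smooth, strictly positive, and has finitely many critical points. On $\Rd$, $V(x)\to\infty$ as $|x|\to\infty$. The population size $N=N(\sigma)$ satisfies $N\sigma\to\kappa\in(0,\infty)$ as $\sigma\to0$.
\end{assumption}

Critical points may be degenerate, and there is no bound on the growth of $V$. On $\Rd$ the process is run up to its possible explosion time, and a hitting time that has not occurred by then is set to $+\infty$.

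For a level $E>0$, the Agmon length of a piecewise $C^1$ path $\gamma$ and the Agmon distance \cite{Agmon} are
\[
S_E(\gamma)=\int_\gamma\sqrt{2(V-E)_+}\,|\d\gamma|,\qquad S_E(x,y)=\inf_{\gamma:\,x\to y}S_E(\gamma).
\]
We define the height of the barrier between $x$ and $y$ by
\begin{equation}\label{eq:H}
H(x,y)=\inf_{E\geq V(x)\vee V(y)}\big\{\kappa\log E+S_E(x,y)\big\}.
\end{equation}
Let $\cM$ be the finite set of local minima of $V$. For a nonempty $B\subset\cM$ and $a\in\cM\setminus B$, set
\begin{equation}\label{eq:Gamma}
\Gamma(a,B)=\min_{a_0,\dots,a_n}\ \max_{1\le k\le n}H(a_{k-1},a_k)\ -\ \kappa\log V(a),
\end{equation}
where the minimum runs over the finite sequences in $\cM$ with $a_0=a$ and $a_n\in B$.

\begin{theorem}[Escape time]\label{t:main}
Let Assumption \ref{asm} hold. Start all particles at a local minimum $a$ which is not global, and let $B_a=\{b\in\cM:V(b)<V(a)\}$. Define
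\[
\Tb=\inf\{t:\min_iV(X^i_t)<V(a)\},\qquad \Ta=\inf\{t:\max_iV(X^i_t)<V(a)\}.
\]
Then $\Gamma(a,B_a)>0$, and both $\sigma\log\Tb$ and $\sigma\log\Ta$ converge to $\Gamma(a,B_a)$ in probability as $\sigma\to0$.
\end{theorem}

If $\cM=\{a,b\}$ with $V(b)<V(a)$, the exponent is
\begin{equation}\label{eq:two}
\Gamma_\kappa=\inf_{E\geq V(a)}\Big\{\kappa\log\frac{E}{V(a)}+S_E(a,b)\Big\}.
\end{equation}
The next theorem shows that the optimal $E$ is visible in the trajectory. Define the \emph{level} of a configuration as the geometric mean
\[
\ell(\x)=\prod_{i=1}^NV(x^i)^{1/N},\qquad \ell_t=\ell(\X_t).
\]
It can change by a fixed amount only if a positive fraction of the particles moves. Let $\cC(x,r)$ be the set of configurations with all particles at distance at most $r$ from $x$, and let $\cC(B,r)=\bigcup_{b\in B}\cC(b,r)$. The function $\kappa\mapsto\Gamma_\kappa$ is concave, hence differentiable outside a countable set.

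\begin{theorem}[Escape route]\label{t:route}
In the setting of Theorem \ref{t:main}, suppose that $\cM=\{a,b\}$ and that \eqref{eq:two} is differentiable at $\kappa$. Put $E_*=V(a)\exp(\partial_\kappa\Gamma_\kappa)$ and $\Tl=\sup\{t\le\Tb:\X_t\in\cC(a,r)\}$. For every $\eta>0$ and all sufficiently small $r>0$,
\[
\lim_{\sigma\to0}\PP\Big(\Big|\sup_{\Tl\le t\le\Tb}\ell_t-E_*\Big|>\eta\Big)=0 .
\]
\end{theorem}

The last theorem describes the global behaviour. When $B$ is the set of global minimizers, part (i) gives the worst-case running time of the system as an optimization method.

\begin{theorem}[Search time and Gibbs law]\label{t:gibbs}
Let Assumption \ref{asm} hold on the torus.

\emph{(i)} Let $\emptyset\neq B\subsetneq\cM$ and let $T_{B,r}$ be the hitting time of $\cC(B,r)$. Then
\[
\lim_{r\to0}\limsup_{\sigma\to0}\Big|\sigma\log\sup_{\x}\E_\x T_{B,r}-\max_{a\in\cM\setminus B}\Gamma(a,B)\Big|=0 .
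\]

\emph{(ii)} Let $\Pi_\sigma$ be an invariant probability measure of \eqref{eq:gen}. For every point $y$,
\[
\lim_{r\to0}\limsup_{\sigma\to0}\Big|\frac1N\log\Pi_\sigma\big(\cC(y,r)\big)+\log\frac{V(y)}{\min V}\Big|=0 .
\]
\end{theorem}

\begin{example}[A transition in the population size]\label{ex}
On $\mathbb{R}$, let $V$ have exactly three critical points $a<z<b$, with $V(b)<V(a)<V(z)$. Then $S(E):=S_E(a,b)=\int_a^b\sqrt{2(V-E)_+}\,\d x$. The bound $V(x)\geq V(z)-C(x-z)^2$ gives $S(E)\geq c(V(z)-E)$ on $[V(a),V(z)]$, so
\[
\kappa_c:=\inf_{V(a)\le E<V(z)}\frac{S(E)}{\log(V(z)/E)}\in(0,\infty).
\]
For $\kappa\le\kappa_c$, the level $E=V(z)$ is optimal in \eqref{eq:two}, and the escape time follows the Arrhenius law $(V(z)/V(a))^{N+o(N)}$. For $\kappa>\kappa_c$ this level is not optimal. The level $E=V(a)$ is never optimal, because $V(x)\le V(a)+C(x-a)^2$ forces $S$ to have slope $-\infty$ there. So for $\kappa>\kappa_c$ every minimizer lies in $(V(a),V(z))$ and solves
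\[
\kappa=E\int_{[a,b]\cap\{V>E\}}\frac{\d x}{\sqrt{2(V(x)-E)}} .
\]
The escape is then exponentially faster than by pure climbing and by pure tunnelling.
\end{example}

Two consequences of \eqref{eq:Gamma} matter for algorithms. First, $\Gamma(a,B_a)$ is nondecreasing in $\kappa$ and tends to $0$ with $\kappa$, because only levels $E\geq V(a)$ are relevant. Adding particles can therefore slow the search exponentially. Second, replacing $V$ by $V+c$ leaves \eqref{eq:pde} unchanged, but turns $\log(E/V(a))$ into $\log((E+c)/(V(a)+c))$. The exponent tends to $0$ as $c\to\infty$, so it is not determined by the mean-field equation.

The main difficulty is to show that the two costs add up. The population could climb while a lineage tunnels, and each process affects the rates of the other. Proposition \ref{p:joint} shows that this brings no gain. All our results are on the logarithmic scale. We do not treat prefactors, a fixed time step, or the regimes $N\sigma\to0$ and $N\sigma\to\infty$.

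\subsection{Related literature}

Convergence of selection-mutation particle systems as $N\to\infty$, for a fixed mutation kernel, is studied in \cite{DMM,Borghi}, and uniformly in time in \cite{Rousset,DGJ}. These results do not describe the joint limit considered here.

Both escape mechanisms are well known in population genetics, as sequential fixation and stochastic tunnelling; see \cite{IMN,WDFF} for valleys with finitely many types. Bovier, Coquille and Smadi \cite{BCS} proved crossing-time asymptotics for a finite chain of types with rare mutations, and Esser and Kraut \cite{EK} treated finite graphs of types. These are the closest rigorous results we know. In their tunnelling regime the resident population stays at its equilibrium while mutants cross. Cerf \cite{Cerf} applied Freidlin--Wentzell theory to genetic algorithms on a finite space with a fixed population size. For continuous traits, Champagnat, M\'el\'eard, Mirrahimi and Tran \cite{CMMT} obtain variational formulas for exponentially large branching populations without competition. Bansaye, de la Salle and Raoul \cite{BSR} prove exponential estimates for the exit time from a neighbourhood of the deterministic equilibrium of a polymorphic population. Tunnelling times of diffusion Monte Carlo were measured numerically in \cite{Inack}. To our knowledge, formulas \eqref{eq:H}--\eqref{eq:two} and the transition in Example \ref{ex} are new for selection-mutation systems.

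Formula \eqref{eq:two} has the form of the decay exponent of a quantum particle at positive temperature \cite{Affleck}. Here $\sigma$ replaces Planck's constant, $V^{-N}$ replaces the Boltzmann weight, and the Agmon distance appears once instead of twice. The reading of population size as an inverse temperature goes back to Iwasa \cite{Iwasa} and to Sella and Hirsh \cite{SH}. The latter derive a Gibbs law for monomorphic populations with rare mutations, where the dynamics reduces to a reversible chain. No such reduction is assumed in Theorem \ref{t:gibbs}.

Several ingredients are borrowed. The product functions of Lemma \ref{l:product} extend the classical fixation martingale of the two-type Moran model. Lemma \ref{l:spine} is a many-to-one formula, close to the duality formula of Arnaudon and Del Moral \cite{ADM}. Exponential weights built from $S_E$ are Agmon's \cite{Agmon}. The reduction to a chain of wells follows Freidlin and Wentzell \cite{FW}, and \eqref{eq:Gamma} is the counterpart of Hajek's depth of a local minimum \cite{Hajek}. We prove everything we use from this list.

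\section{Preliminary lemmas}

Until Section \ref{s:Rd} we work on the torus. We write $W=\log V$. For a configuration $\x$, we write $m$ for its empirical measure and $f_i=f(x^i)$, so that $\ell(\x)=e^{m(W)}$. The \emph{family} of a particle consists of its living descendants, including the particle itself until it is replaced. Constants $C$ depend only on the torus, $V$ and $\kappa$. Constants $C',c'>0$ may also depend on auxiliary parameters, but never on $\sigma$ or on the configuration.

\subsection{Two changes of measure}

\begin{lemma}\label{l:product}
Let $g>0$ be smooth and $F(\x)=\prod_ig(x^i)$. Then
\begin{equation}\label{eq:LF}
\frac{\cL F}{F}=\frac{N\sigma^2}{2}\,m\Big(\frac{\Delta g}{g}\Big)-N\,\mathrm{Cov}_m\Big(g,\frac Vg\Big).
\end{equation}
Moreover $\cL(Ff)=f\cL F+F\cL^gf$, where $\cL^g$ is the Markov generator
\[
\cL^gf=\sum_i\Big(\frac{\sigma^2}{2}\Delta_{x^i}f+\sigma^2\nabla\log g(x^i)\cdot\nabla_{x^i}f\Big)+\sum_{i,j}\frac{V_i\,g_j}{Ng_i}\big(f(\x^{i\to j})-f(\x)\big).
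\]
\end{lemma}

\begin{proof}
The jump $i\to j$ multiplies $F$ by $g_j/g_i$, and
\[
\frac1N\sum_{i,j}V_i\,(g_j/g_i-1)=N\big(m(V/g)\,m(g)-m(V)\big).
\]
This gives \eqref{eq:LF}. The second identity is the product rule.
\end{proof}

The covariance vanishes for $g=V$. Thus $\ell^N$ is harmonic for the resampling part of $\cL$, which is the origin of the term $\kappa\log E$ in \eqref{eq:H}.

The \emph{spine system}, with law $\widehat\PP_\x$, differs from \eqref{eq:gen} in two ways. Particle $1$ is never replaced, so its path is $Y_t=x^1+\sigma B_t$. Every other particle $i$ jumps onto particle $1$ at rate $2V_i/N$ instead of $V_i/N$.

\begin{lemma}\label{l:spine}
Let $\mathcal D_t$ be the family of particle $1$ at time $t$, and let $Y^j$ be the ancestral path of $j\in\mathcal D_t$. For every measurable $\Psi\geq0$,
\begin{equation}\label{eq:spine}
\E_\x\sum_{j\in\mathcal D_t}\Psi\big(Y^j,\rho^N_{[0,t]}\big)=\widehat\E_\x\Big[\Psi\big(Y,\rho^N_{[0,t]}\big)\exp\int_0^t\big(\rho^N_s(V)-V(Y_s)\big)\d s\Big].
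\end{equation}
\end{lemma}

\begin{proof}
Ignore the trivial jumps $i\to i$ and put a mark on particle $1$. When a particle $i$ jumps onto the marked particle, the mark may either stay or pass to $i$. The elements of $\mathcal D_t$ correspond bijectively to the sequences of such choices in which the marked particle is never replaced.

Let $Q$ be the law of the marked system in which replacements of the marked particle are suppressed, and each of the two choices occurs at rate $V_i/N$. Given the driving Brownian motions, compare the density under $Q$ of a sequence of jumps and choices with the density under $\PP_\x$ of the same jumps. The products of the jump rates agree. If $k$ carries the mark, the total jump rate under $Q$ exceeds the one under $\PP_\x$ by
\[
\frac1N\sum_{i\neq k}V_i-\frac{N-1}{N}V_k=m(V)-V_k .
\]
This proves \eqref{eq:spine} with $Q$ in place of $\widehat\PP_\x$ and with $Y$ the path of the mark. When the mark passes, the two particles involved are at the same point. Exchanging their labels at these times turns $Q$ into $\widehat\PP_\x$.
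\end{proof}

We will steer the spine with a standard consequence of the Cameron--Martin formula and the symmetry of $B$. Given $T,R>0$, for all small $\sigma$ and all $\varphi\in H^1([0,T];\Rd)$ with $\varphi(0)=0$,
\begin{equation}\label{eq:tube}
\PP\Big(\sup_{s\le T}|\sigma B_{s/\sigma}-\varphi(s)|<R\Big)\geq\frac12\exp\Big(-\frac1{2\sigma}\int_0^T|\dot\varphi|^2\d s\Big).
\end{equation}

\subsection{Displacement of a family}

Selection within a localized family is weak, however fast the family grows. This limits its speed.

\begin{lemma}\label{l:family}
Let $R>0$ be smaller than the injectivity radius, and consider a particle at $x_0$ in any configuration. The probability that a member of its family reaches distance $R$ from $x_0$ within time $t$ is at most
\[
2dN\exp\Big(6\|\nabla V\|_\infty Rt-\frac{R^2}{2d\sigma^2t}\Big).
\]
The same bound holds in the spine system, conditionally on $Y$, for every particle other than particle $1$ and from any stopping time.
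\end{lemma}

\begin{proof}
Stop when a member reaches distance $R$. Until then the oscillation of $V$ over the family is at most $\omega=2R\|\nabla V\|_\infty$. Let $u(x)=\exp(\lambda\,\mathbf e\cdot(x-x_0))$, with $\lambda>0$ and $\mathbf e$ one of the $2d$ signed coordinate vectors. Let $Z$ be the size of the family and $\bar u$ the average of $u$ over it, with $\bar u=0$ if $Z=0$. We may subtract from $V$ its minimum over the family in the following sum over members, and so
\begin{equation}\label{eq:neutral}
\sum_iV_i(\bar u-u_i)\le\omega Z\bar u .
\end{equation}
Three kinds of jumps contribute to the drift of $\bar u$.
\begin{itemize}
\item A non-member copies the member $j$. The rate does not depend on $j$ and the increment is $(u_j-\bar u)/(Z+1)$, so the contribution is $0$.
\item The member $i$ copies a non-member. The rate is $\alpha V_i$, with $\alpha=(N-Z)/N$ in the original system and $\alpha=(N-Z+1)/N$ in the spine system. If $Z\geq2$, the increment is $(\bar u-u_i)/(Z-1)$ and the contribution is at most $2\omega\bar u$ by \eqref{eq:neutral}. If $Z=1$, it is nonpositive.
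\item A member copies a member. The contribution is $N^{-1}\sum_iV_i(\bar u-u_i)\le\omega\bar u$.
\end{itemize}
Hence $\bar u_s\exp(-(\sigma^2\lambda^2/2+3\omega)s)$ is a supermartingale starting at $1$. When a member reaches distance $R$, we have $\bar u\geq e^{\lambda R/\sqrt d}/N$ for at least one $\mathbf e$. Optional stopping with $\lambda=R/(\sqrt d\,\sigma^2t)$ gives the claim.
\end{proof}

\section{Upper bounds on transition probabilities}

\subsection{A joint estimate for climbing and tunnelling}

Let $\zeta_E=\inf\{t\geq0:\ell_t\geq E\}$.

\begin{proposition}\label{p:joint}
Fix a point $a$, levels $\min V\le E<E'$, and $\ve>0$. Put $D(\x)=\max_iS_{E'}(a,x^i)$. There are $n\in\mathbb N$ and $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, $T\geq1$, every $\x$ and every stopping time $\tau\le T\wedge\zeta_E$,
\begin{align}
\E_\x\big[e^{D(\X_\tau)/\sigma}\big]&\le T^ne^{\ve/\sigma}\,e^{D(\x)/\sigma},\label{eq:joint0}\\
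\E_\x\big[\ell_\tau^N\,e^{D(\X_\tau)/\sigma}\big]&\le T^ne^{\ve/\sigma}\,\ell(\x)^N\,e^{D(\x)/\sigma}.\label{eq:joint1}
\end{align}
\end{proposition}

One cannot simply multiply $\ell^N$ by an Agmon weight. Under $\cL^g$ with $g=V$ selection is reversed, so a lineage inside the barrier is favoured. We therefore cap $V$ at a level $e^\lambda$. If most particles are near or above the cap, then $\cL^g$ acts on the lineage almost like $\cL$. If the population is split, the covariance in \eqref{eq:LF} absorbs the error. If nearly all particles are below the cap, we pass to a lower cap.

\begin{proof}
It suffices to prove the bounds for $\ve<1/2$ and with $C\ve$ in place of $\ve$. All generator inequalities below are claimed on $\{\ell<E\}$ and for small $\sigma$. No constant depends on $T$.

\medskip\noindent\emph{Step 1: the tunnelling function.}
Let $\eta=(E'-E)/2$. The function $S_{E'}(a,\cdot)$ is Lipschitz, with gradient at most $\sqrt{2(V-E')_+}$ almost everywhere. Mollifying it at a small scale gives a smooth $\psi$ with
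\begin{equation}\label{eq:psi}
|\psi-S_{E'}(a,\cdot)|\le\ve,\qquad \tfrac12|\nabla\psi|^2\le(V-E-\tfrac32\eta)_+ .
\end{equation}
So $\psi$ is locally constant near the compact set $\{V\le E+\eta\}$, and takes finitely many values $z_1<\dots<z_L$ on that set.

Let $K=\max V/(2(\min V)^2)$. Taylor's formula for the logarithm at $m(V)$ gives $m(W)\geq\log m(V)-\mathrm{Var}_m(V)/(2(\min V)^2)$, whence
\begin{equation}\label{eq:amgm}
m(V)-K\,\mathrm{Var}_m(V)\le\ell(\x).
\end{equation}
Define
\[
u=e^{\psi/\sigma},\qquad U(\x)=e^{Km(V)}\sum_ju_j .
\]

\medskip\noindent\emph{Step 2: the climbing functions.}
Let $\theta=1-\ve$. Choose $A\geq1$ such that $(A-1)|\nabla W|^2\geq\|\Delta W\|_\infty$ wherever $W$ is at distance at least $\ve$ from its critical values. Choose $\delta>0$ with $(A+3)\delta\le\ve$ and $C_0\delta\le\eta/2$. Here $C_0$ is the constant in \eqref{eq:Theta}, which depends only on $V$. Let $\lambda_k=\min W+k\delta$ for $0\le k\le k_*$, where $k_*$ is the first index with $\lambda_{k_*}\geq\max W$, and set
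\[
R_k(\x)=\exp\big(\theta N\,m(W\wedge\lambda_k)\big).
\]
Then $R_0$ is constant, $R_{k_*}=\ell^{\theta N}$, and $R_k\le e^{\delta N}R_{k-1}$. Call $k\geq1$ \emph{regular} if $\lambda_k$ is at distance at least $2\ve$ from the critical values of $W$. At most $C\ve/\delta$ indices are not regular.

Fix a regular $k$ and write $\lambda=\lambda_k$. Take a smooth nonincreasing $\chi_1$ equal to $1$ on $(-\infty,\lambda]$ and to $0$ on $[\lambda+\delta,\infty)$. Take a smooth $\chi_2$ vanishing on $(-\infty,\lambda-3\delta]$, with $0\le\chi_2'\le1$ everywhere and $\chi_2'=1$ on $[\lambda-2\delta,\infty)$. Define $h$ by
\[
h'=\theta\chi_1e^{-A\chi_2},\qquad h(w)=\theta w\quad\text{for }w\le\lambda-3\delta .
\]
Then $0\le h'\le\theta$, and $h''\le-Ah'$ on $[\lambda-2\delta,\infty)$. Since $h'\geq\theta-3A\delta$ on $[\lambda-3\delta,\lambda]$,
\begin{equation}\label{eq:h}
\theta(w\wedge\lambda)-9A\delta^2\le h(w)\le\theta\big(w\wedge(\lambda+\delta)\big).
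\end{equation}
Put
\[
g=e^{h(W)},\qquad F=\prod_ig_i,\qquad p=m(W>\lambda-\delta),\qquad q=m(W<\lambda-2\delta).
\]
From \eqref{eq:h} we get
\begin{equation}\label{eq:FR}
e^{-9A\delta^2N}R_k\le F\le\ell^{\theta N},\qquad F\le e^{2\delta pN}R_{k-1}.
\end{equation}
On $\{W\geq\lambda-2\delta\}$ we have
\[
\frac{\Delta g}{g}=(h''+h'^2)|\nabla W|^2+h'\Delta W\le h'\big((1-A)|\nabla W|^2+\Delta W\big)\le0 .
\]
The last inequality holds because either $h'=0$, or $W$ is at distance at least $\ve$ from its critical values. Hence $m(\Delta g/g)\le C'q$.

Both $g$ and $V/g$ are nondecreasing functions of $W$, and both increase strictly as $W$ runs through $[\lambda-2\delta,\lambda-\delta]$. The formula
\[
\mathrm{Cov}_m(f,\tilde f)=\frac1{2N^2}\sum_{i,j}(f_i-f_j)(\tilde f_i-\tilde f_j)
\]
therefore gives $\mathrm{Cov}_m(g,V/g)\geq c'pq$. By \eqref{eq:LF}, $\cL F\le-Nq(c'p-C'\sigma^2)F$. Since $N\to\infty$ as $\sigma\to0$,
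\begin{equation}\label{eq:LF2}
\cL F\le-C_0qF\quad\text{if }p\geq\delta,\qquad \cL F\le C'NF\quad\text{always}.
\end{equation}

\medskip\noindent\emph{Step 3: the tunnelling function under $\cL^g$.}
With $\Sigma=\sum_ju_j$, the jump $i\to j$ changes $U$ by
\[
e^{Km(V)}\Big(u_j-u_i+\frac{K(V_j-V_i)}{N}\Sigma+O\Big(\frac{\Sigma}{N^2}+\frac{u_i+u_j}{N}\Big)\Big).
\]
Summing over the jumps and adding the diffusion terms gives $\cL^gU\le e^{Km(V)}\sum_ju_j\Theta_j$, where
\begin{align*}
\Theta_j={}&\tfrac12|\nabla\psi(x^j)|^2+g_j\,m(V/g)-\frac{V_j}{g_j}m(g)\\
&+K\big(m(V/g)\,m(Vg)-m(V^2/g)\,m(g)\big)+C'(\sigma+N^{-1}).
\end{align*}
This expression is unchanged if $g$ is replaced by $\hat g=ge^{-h(\lambda+\delta)}$. We have $e^{-\mathrm{osc}\,W-2}\le\hat g\le1$ and $m(1-\hat g)\le3\delta+q$. Replacing $\hat g_j$ by $1$ only increases $\Theta_j$. Replacing $\hat g$ by $1$ inside the averages costs at most $Cm(1-\hat g)$. Thus
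\begin{equation}\label{eq:Theta}
\Theta_j\le\tfrac12|\nabla\psi(x^j)|^2+m(V)-V_j-K\,\mathrm{Var}_m(V)+C_0(\delta+q)+C'(\sigma+N^{-1}),
\end{equation}
with $C_0$ depending only on $V$. By \eqref{eq:psi}, \eqref{eq:amgm}, $\ell<E$ and $C_0\delta\le\eta/2$,
\begin{equation}\label{eq:Theta2}
\Theta_j\le C_0q\quad\text{if }V_j>E+\eta,\qquad\Theta_j\le C'\quad\text{always}.
\end{equation}

\medskip\noindent\emph{Step 4: removing the growth inside the wells.}
Let $\phi(t)=1-(1-t)_+^3$ for $t\geq0$. This function is $C^2$, concave and nondecreasing. It satisfies $t\wedge1\le\phi(t)\le3t$ and $t\phi'(t)\le\phi(t)$, and $\phi'=0$ on $[1,\infty)$. Define $G_l=\phi_l(U)$, where
\[
\phi_0=0,\qquad\phi_l(t)=e^{z_l/\sigma}\phi(te^{-z_l/\sigma})\quad(1\le l\le L),\qquad\phi_{L+1}(t)=3t .
\]
Since $\cL^g$ is a Markov generator, concavity gives $\cL^gG_l\le\phi_l'(U)\cL^gU$.

Let $1\le l\le L+1$ and suppose that $\phi_l'(U)\neq0$. If $l\le L$, then $U<e^{z_l/\sigma}$, so every particle has $\psi<z_l$. In all cases, a particle with $V_j\le E+\eta$ has $\psi(x^j)\le z_{l-1}$, and for $l=1$ there is no such particle. For such a particle $u_j\le U\wedge e^{z_{l-1}/\sigma}\le G_{l-1}$. So \eqref{eq:Theta2} gives
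\begin{equation}\label{eq:LG}
\cL^gG_l\le C_0qG_l+C'NG_{l-1}.
\end{equation}
Now use $\cL(FG_l)=G_l\cL F+F\cL^gG_l$. If $p\geq\delta$, the first term of \eqref{eq:LG} is cancelled by \eqref{eq:LF2}. If $p<\delta$, use $G_l\le3U$ and the last bound in \eqref{eq:FR}. In both cases
\begin{equation}\label{eq:LFG}
\cL(FG_l)\le C'N\big(FG_{l-1}+e^{2\delta^2N}R_{k-1}U\big).
\end{equation}
The derivation of \eqref{eq:LG} also applies to $g\equiv1$, without the term $C_0(\delta+q)$ in \eqref{eq:Theta}. It then gives
\begin{equation}\label{eq:LG0}
\cL G_l\le C'NG_{l-1}.
\end{equation}

\medskip\noindent\emph{Step 5: iteration.}
For $f\geq0$ let $[f]$ be the supremum of $\E_\x f(\X_\tau)$ over stopping times $\tau\le T\wedge\zeta_E$. If $\cL f\le\tilde f$ on $\{\ell<E\}$ and $\tilde f\geq0$, Dynkin's formula gives $[f]\le f(\x)+T[\tilde f]$. Iterating \eqref{eq:LG0} over $l$ yields
\begin{equation}\label{eq:U}
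[U]\le(C'NT)^{L+1}U(\x).
\end{equation}
Let $I=\ell(\x)^{\theta N}U(\x)$. Then $[R_0U]\le(C'NT)^{L+1}I$. For regular $k$, iterating \eqref{eq:LFG} over $l$ and using \eqref{eq:FR} yields
\[
[R_kU]\le(C'NT)^{L+1}e^{(9A+2)\delta^2N}\big(I+[R_{k-1}U]\big).
\]
For the remaining indices, of which there are at most $C\ve/\delta$, we use $[R_kU]\le e^{\delta N}[R_{k-1}U]$. Since $k_*\le C/\delta$ and $A\delta\le\ve$, we obtain
\begin{equation}\label{eq:RU}
[\ell^{\theta N}U]\le(C'NT)^{n}e^{C\ve N}I,\qquad n=(k_*+1)(L+1).
\end{equation}
Finally $e^{(D-\ve)/\sigma}\le U\le CNe^{(D+\ve)/\sigma}$, $|\log(\ell^N/\ell^{\theta N})|\le C\ve N$, and $N\le2\kappa/\sigma$. So \eqref{eq:U} and \eqref{eq:RU} give \eqref{eq:joint0} and \eqref{eq:joint1}.
\end{proof}

\subsection{Leaving a well}

\begin{proposition}\label{p:upper}
For every $\ve>0$ there are $\beta\in(0,\ve)$ and $r_0>0$ such that the following holds for small $\sigma$. Let $a\in\cM$, $\x\in\cC(a,r_0)$, let $\tau$ be a hitting time, $\mathcal Z$ a closed subset of the torus, and $I\subset[V(a),\infty)$ a Borel set. Then
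\begin{multline*}
\sigma\log\PP_\x\Big(\tau\le e^{\beta/\sigma},\ \sup_{t\le\tau}\ell_t\in I,\ X^i_\tau\in\mathcal Z\text{ for some }i\Big)\\
\le\ve-\inf_{E\in I}\Big\{\kappa\log\frac{E}{V(a)}+S_{E+\ve}(a,\mathcal Z)\Big\}.
\end{multline*}
\end{proposition}

\begin{proof}
Let $\ve'\in(0,\ve/2)$, $E_k=\min V+k\ve'$ and $T=e^{\beta/\sigma}$. Split the event according to the largest $k$ with $\zeta_{E_k}\le\tau$, which takes at most $C/\ve'+1$ values. For this $k$ we have $\tau<\zeta_{E_{k+1}}$ and $\sup_{t\le\tau}\ell_t\in[E_k,E_{k+1}]$. So only indices for which $[E_k,E_{k+1}]$ contains some $E\in I$ contribute.

Use Proposition \ref{p:joint} with the levels $E_{k+1}<E_{k+2}$ and with $\ve'$, taking one $n$ for all $k$ and $a$. Let $\tau'=\tau\wedge T\wedge\zeta_{E_{k+1}}$. Apply \eqref{eq:joint0} from time $\zeta_{E_k}$ on, by the strong Markov property, and then \eqref{eq:joint1} up to time $\zeta_{E_k}\wedge\tau'$. The level at time $\zeta_{E_k}$ is at least $E_k$, so
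\[
\E_\x\big[\mathbf 1_{\{\zeta_{E_k}\le\tau'\}}e^{D(\X_{\tau'})/\sigma}\big]\le T^{2n}e^{2\ve'/\sigma}\Big(\frac{\ell(\x)}{E_k}\Big)^Ne^{D(\x)/\sigma}.
\]
On the $k$-th piece of the event, $\tau'=\tau$ and $D(\X_\tau)\geq S_{E_{k+2}}(a,\mathcal Z)\geq S_{E+\ve}(a,\mathcal Z)$. Also $\ell(\x)\le V(a)+Cr_0$, $D(\x)\le Cr_0$ and $E_k\geq E-\ve'$. Markov's inequality gives the claim with the error $2n\beta+C\ve'+Cr_0+o(1)$. Choose $\ve'$ and $r_0$ small, and then $\beta$ small.
\end{proof}

From now on, for a given $\ve$, the notation $u\lesssim v$ means that $u\le e^{C\ve/\sigma}v$ for all small $\sigma$.

\begin{corollary}\label{c:upper}
Let $\ve>0$, let $\beta$ be as above, and let $r>0$ be small enough. Let $a\in\cM$. Bounds \emph{(a)} and \emph{(b)} hold uniformly in $\x\in\cC(a,r)$.

\emph{(a)} For every point $y$, the probability of visiting $\cC(y,r)$ by time $e^{\beta/\sigma}$ is $\lesssim e^{(\kappa W(a)-H(a,y))/\sigma}$.

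\emph{(b)} For $\min V<E_0\le V(a)$, the probability that a particle enters $\{V<E_0\}$ by time $e^{\beta/\sigma}$ is $\lesssim\max\{e^{(\kappa W(a)-H(a,b))/\sigma}:b\in\cM,\ V(b)<E_0\}$.

\emph{(c)} There is $r'\in(0,r)$ such that, uniformly over starting points in $\cC(a,r')$, the system stays in $\cC(a,r)$ up to time $\sigma^{-2}$ with probability tending to $1$. Moreover $H(a,b)>\kappa W(a)$ for every $b\in\cM\setminus\{a\}$.
\end{corollary}

\begin{proof}
For small $r$ the initial level is at least $V(a)$. We use $\log E\geq\log(E+\ve)-C\ve$ to compare the bound of Proposition \ref{p:upper} with \eqref{eq:H}.

(a) Take for $\mathcal Z$ the closed ball of radius $r$ around $y$, and $I=[V(a)\vee(V(y)-Cr),\infty)$. If $Cr\le\ve$, then for $E\in I$ we have $E+\ve\geq V(a)\vee V(y)$ and $S_{E+\ve}(a,\mathcal Z)\geq S_{E+\ve}(a,y)-\ve$.

(b) Take for $\mathcal Z$ the closure of $\{V<E_0\}$, and $I=[V(a),\infty)$. Every component of $\{V<E_0\}$ is path connected and contains a local minimum. So for $E\geq E_0$, $S_E(a,\mathcal Z)$ is the minimum of $S_E(a,b)$ over the $b\in\cM$ with $V(b)<E_0$.

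(c) An isolated critical point which is a local minimum is a strict one. Hence $V\geq V(a)+3c$ on $\{r/2\le|x-a|\le r\}$ for some $c>0$. Let $\mathcal Z=\{|x-a|\geq r\}$. For $E\le V(a)+2c$ we have $S_E(a,\mathcal Z)\geq r\sqrt{c/2}$, which gives $H(a,b)>\kappa W(a)$. Now apply Proposition \ref{p:upper} with $I=[V(a),\infty)$ and a new parameter $\tilde\ve\le c$. The infimum there has a positive lower bound independent of $\tilde\ve$. Take $\tilde\ve$ below this bound, and $r'$ below the corresponding $r_0$.
\end{proof}

\section{Lower bounds on transition probabilities}

A \emph{best particle} of a configuration is one with the smallest value of $V$.

\begin{definition}
The cost $J(x,y)$ is the infimum of the numbers $s>0$ for which there is $r>0$ with the following property. For every $r'>0$ there is $T$ such that, for all small $\sigma$,
\[
\PP_\x\big(\X\text{ visits }\cC(y,r')\text{ by time }T/\sigma\big)\geq e^{-s/\sigma}
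\]
whenever $\x$ has a best particle at distance at most $r$ from $x$.
\end{definition}

By the strong Markov property, $J(x,z)\le J(x,y)+J(y,z)$.

\subsection{Tunnelling and takeover}

\begin{proposition}\label{p:step}
Let $\gamma$ be a piecewise $C^1$ path from $x$ to $y$, and let $E=\min_\gamma V$. Then
\[
J(x,y)\le S_E(\gamma)+\kappa\log\frac{V(y)}{E}.
\]
\end{proposition}

\begin{proof}
Fix $\ve>0$. Run through $\gamma$ at speed $\sqrt{2(V-E+\ve')}$ with $\ve'>0$ small. This gives a parametrization over some interval $[0,T]$ with
\[
\int_0^T\big(\tfrac12|\dot\gamma|^2+V(\gamma)-E\big)\d s\le S_E(\gamma)+\ve .
\]
For a constant path take $T=1$. Choose $\omega\in(0,E/4)$ with $\omega(1+T)\le\ve$. Choose a small $r$ with $3r\|\nabla V\|_\infty\le\omega$ and such that, whenever $|x^1-x|\le r$, the path
\[
\tilde\gamma(s)=\gamma(s)+(1-s/T)(x^1-x)
\]
satisfies $\frac12\int|\dot{\tilde\gamma}|^2\le\frac12\int|\dot\gamma|^2+\ve$. It suffices to treat $r'\le r$, and we may assume that the given best particle has label $1$.

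\medskip\noindent\emph{Step 1: one lineage travels to $y$.}
Consider the events
\[
\mathcal A=\Big\{\sup_{s\le T}|Y_{s/\sigma}-\tilde\gamma(s)|<r'/2\Big\},\qquad
\mathcal B=\big\{V(X^i_t)\geq E-\omega\text{ for all }i\text{ and all }t\le T/\sigma\big\}.
\]
We claim that $\widehat\PP_\x(\mathcal B\mid Y)\geq1/2$ on $\mathcal A$, for small $\sigma$.

Cut $[0,T/\sigma]$ into blocks of length $c_1\sqrt R/\sigma$, where $c_1>0$ satisfies $6\|\nabla V\|_\infty c_1<1/(2dc_1)$. Choose $R$ so small that $(T/(c_1\sqrt R)+1)R\le r$. During a block, every particle other than the spine belongs to the family of a non-spine particle present at the start of the block, or to the family of a copy of the spine made during the block. Copies of the spine are made at rate at most $2\max V$. So the expected number of these families, over all blocks, is at most $C'/\sigma$.

By Lemma \ref{l:family}, each of them moves by $R$ within its block with probability at most $2dNe^{-c'/\sigma}$. Thus, with conditional probability at least $1/2$, none does. In that case, by induction over the blocks, all particles stay within distance $r$ of the initial positions or of the range of $Y$. At the initial positions $V\geq V(x^1)\geq E-\omega/3$, and on $\mathcal A$ the range of $Y$ is within distance $2r$ of $\gamma$. The claim follows.

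On $\mathcal A\cap\mathcal B$ we have $\rho^N_t(V)-V(Y_t)\geq E-V(\gamma(\sigma t))-2\omega$. Apply Lemma \ref{l:spine} with $\Psi=\mathbf 1_{\mathcal A\cap\mathcal B}$ and use \eqref{eq:tube}. The sum in \eqref{eq:spine} has at most $N$ terms. Therefore, with $\PP_\x$-probability at least
\begin{equation}\label{eq:travel}
\frac1{4N}\exp\Big(-\frac{S_E(\gamma)+4\ve}{\sigma}\Big),
\end{equation}
at time $T/\sigma$ some particle is within distance $r'/2$ of $y$ and all particles have $V\geq E-\omega$.

\medskip\noindent\emph{Step 2: its family takes over.}
Restart from such a configuration, and let $Z_t$ be the size of the family of that particle. Let $\vartheta$ be the first time at which a member of one of the $N$ families is at distance $r'/2$ from the starting point of its family. Put $v_-=E-2\omega$ and $v_+=V(y)+\omega>v_-$.

Before $\vartheta$, the process $Z$ increases by one at rate at least $v_-Z(N-Z)/N$, and decreases by one at rate at most $v_+Z(N-Z)/N$. By the usual monotone coupling it dominates, up to time $\vartheta$, the birth-death chain $\tilde Z$ with exactly these rates and $\tilde Z_0=1$.

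Let $\hat Z$ be the chain with the two rates exchanged. Its jump chain is a random walk with a fixed upward bias. It is absorbed at $N$ with probability at least $1-v_-/v_+$, and its mean number of visits to each interior site is at most $C'$. Its mean absorption time is therefore at most $C'\sum_{z=1}^{N-1}N/(z(N-z))\le C'\log N$. So $\hat Z$ reaches $N$ by a time $t_1=C'\log N$ with probability at least $c'$.

The chains $\tilde Z$ and $\hat Z$ have the same total jump rates, and every path from $1$ to $N$ has $N-1$ more upward than downward steps. Hence
\[
\PP(\tilde Z_{t_1}=N)=(v_-/v_+)^{N-1}\,\PP(\hat Z_{t_1}=N)\geq\exp\Big(-\frac{\kappa\log(V(y)/E)+C\ve}{\sigma}\Big).
\]
By Lemma \ref{l:family}, $\PP(\vartheta\le t_1)\le\exp(-c'/(\sigma^2\log N))$, which is negligible in comparison. If $\tilde Z_{t_1}=N$ and $\vartheta>t_1$, the system is in $\cC(y,r')$ at time $t_1$. Multiply by \eqref{eq:travel}, note that $t_1\le1/\sigma$, and let $\ve\to0$.
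\end{proof}

\subsection{Paths between wells}

A \emph{cut} is a set $A$ with $\emptyset\neq A\subsetneq\cM$. Its height is $H(A)=\min\{H(a,b):a\in A,\ b\in\cM\setminus A\}$.

\begin{lemma}\label{l:paths}
\emph{(a)} For every piecewise $C^1$ path $\gamma$ from $x$ to $y$, $J(x,y)\le\kappa\int(\frac{\d}{\d s}W(\gamma(s)))_+\d s$. In particular $J(x,y)\le C|x-y|$.

\emph{(b)} There is a map $\pi$ from the torus to $\cM$, equal to the identity on $\cM$, such that
\[
J(x,\pi(x))=0,\qquad J(\pi(x),x)\le\kappa W(x)-\kappa W(\pi(x)).
\]

\emph{(c)} For every cut $A$ there are $a\in A$ and $b\in\cM\setminus A$ with $\kappa W(a)+J(a,b)\le H(A)$.
\end{lemma}

\begin{proof}
(a) Divide $\gamma$ into $n$ arcs of equal length and apply Proposition \ref{p:step} to each. The Agmon terms are $O(n^{-3/2})$ each. The logarithmic terms add up to at most the stated integral. Let $n\to\infty$.

(b) For $x\in\cM$ use the constant path. Otherwise fix $\ve>0$. The gradient descent of $V$ from $x$ converges to a critical point $z$. Follow it until it is within distance $\ve$ of $z$, and then go straight to $z$. If $z\notin\cM$, go straight to a point within distance $\ve$ where $V<V(z)$, and repeat. The critical values met decrease strictly, so we reach $\cM$ after a bounded number of rounds. The total increase of $W$ along this path is at most $C\ve$. Some endpoint $\pi(x)$ occurs along a sequence $\ve\to0$. Apply (a) to these paths and to their reversals.

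(c) Fix $\ve>0$. Choose $a'\in A$, $b'\in\cM\setminus A$, a level $E\geq V(a')\vee V(b')$ and a path $\gamma$ from $a'$ to $b'$ with $\kappa\log E+S_E(\gamma)\le H(A)+\ve$. Divide $\gamma$ into arcs of length at most $\ve$. On each arc that meets $\{V\le E\}$, select its first and last point in this set. We obtain points $a'=x_0,\dots,x_n=b'$ of $\{V\le E\}$.

Two consecutive points $x,y$ are either within distance $\ve$, or are joined by a part of $\gamma$ on which $V\geq E$, with $V(x)=V(y)=E$. By (a) in the first case and Proposition \ref{p:step} in the second,
\[
\kappa W(x)+J(x,y)\le H(A)+C\ve .
\]
For some consecutive pair, $a=\pi(x)\in A$ and $b=\pi(y)\notin A$. By (b) and the triangle inequality, $\kappa W(a)+J(a,b)\le\kappa W(x)+J(x,y)$. Since $\cM$ is finite, we may let $\ve\to0$.
\end{proof}

Let $T_{\cM,r}$ be the hitting time of $\cC(\cM,r)$, and fix $\beta,r>0$. Since $J(x,\pi(x))=0$, each point $x$ has a neighbourhood as in the definition of $J$, with $s=\beta/3$ and $y=\pi(x)$. Finitely many of these cover the torus. So $\inf_\x\PP_\x(T_{\cM,r}\le\sigma^{-2})\geq e^{-\beta/(3\sigma)}$ for small $\sigma$. By the Markov property,
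\begin{equation}\label{eq:relax}
\sup_\x\E_\x T_{\cM,r}\le e^{\beta/(2\sigma)},\qquad\sup_\x\PP_\x\big(T_{\cM,r}>\tfrac12e^{\beta/\sigma}\big)\le\exp\big(-e^{\beta/(2\sigma)}\big).
\end{equation}

\section{Limit $\sigma\to0$ and proof of the main theorems}

\subsection{The sequence of visited wells}

Fix $\ve>0$, and take $\beta$ and $r$ as in Corollary \ref{c:upper}. We also take $r$ so small that the balls of radius $2r$ around the minima are disjoint, and that $V<V(a)$ on the ball around $b$ whenever $a,b\in\cM$ and $V(b)<V(a)$. Set
\[
\tau_0=T_{\cM,r},\qquad\tau_{n+1}=\inf\{t\geq\tau_n+\sigma^{-2}:\X_t\in\cC(\cM,r)\},
\]
and define $\xi_n\in\cM$ by $\X_{\tau_n}\in\cC(\xi_n,r)$. We call $[\tau_n,\tau_{n+1}]$ a \emph{step} from $\xi_n$. The sequence $(\xi_n)$ need not be Markov, but the following facts hold conditionally on the past at time $\tau_n$.
\begin{itemize}
\item[(S1)] A step lasts at least $\sigma^{-2}$, and its mean duration is $\lesssim1$. The event that it lasts longer than $e^{\beta/\sigma}$ has doubly exponentially small probability, and a doubly exponentially small contribution to the mean. This follows from \eqref{eq:relax}.
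\item[(S2)] Bounds (a) and (b) of Corollary \ref{c:upper} hold for the whole step. This follows from (S1), because $H$ is bounded.
\item[(S3)] For every cut $A$ there is $a\in A$ such that a step from $a$ ends outside $A$ with probability $\gtrsim e^{(\kappa W(a)-H(A))/\sigma}$. Indeed, use Lemma \ref{l:paths}(c) to reach $\cC(b,r')$ before time $\sigma^{-2}$, and Corollary \ref{c:upper}(c) to remain in $\cC(b,r)$.
\end{itemize}

For a bounded stopping time $\nu$ of the filtration $(\mathcal F_{\tau_n})_n$, define
\[
v(a)=e^{\kappa W(a)/\sigma}\,\E\,\#\{n<\nu:\xi_n=a\}.
\]

\begin{lemma}\label{l:flow}
For every cut $A$, uniformly in $\nu$ and in the initial law,
\[
\min_Av\lesssim\max_{\cM\setminus A}v+\PP(\xi_0\in A)\,e^{H(A)/\sigma}.
\]
\end{lemma}

\begin{proof}
Among the first $\nu$ steps, the number that leave $A$ is at most the number that enter $A$ plus $\mathbf 1_{\{\xi_0\in A\}}$. By (S3) the first number has mean $\gtrsim e^{-H(A)/\sigma}\min_Av$. By (S2) the second has mean $\lesssim e^{-H(A)/\sigma}\max_{\cM\setminus A}v$.
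\end{proof}

We always use this lemma by listing $\cM=\{c_1,c_2,\dots\}$ in order of decreasing $v$ and taking the cuts $A_k=\{c_1,\dots,c_k\}$. This gives
\begin{equation}\label{eq:sorted}
v(c_k)\lesssim v(c_{k+1})+\PP(\xi_0\in A_k)\,e^{H(A_k)/\sigma}.
\end{equation}
We also need the identity
\begin{equation}\label{eq:dual}
\Phi(a,B):=\Gamma(a,B)+\kappa W(a)=\max\{H(A):a\in A\subset\cM\setminus B\}.
\end{equation}
Every sequence from $a$ to $B$ crosses every such cut, which gives one inequality. For the other, let $A$ be the set of minima that can be reached from $a$ through pairs with $H<\Phi(a,B)$. Finally, $\Gamma(a,B)>0$ by Corollary \ref{c:upper}(c).

\subsection{Proofs on the torus}

\begin{proof}[Proof of Theorems \ref{t:main} and \ref{t:gibbs}(i)]
\emph{Lower bounds.} Start in $\cC(a,r)$ with $a\notin B$. Let $t\geq1$ and $\nu=\lceil t\rceil$, so that $\tau_\nu>t$. The last term of \eqref{eq:sorted} vanishes as long as $a\notin A_k$. Hence
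\begin{equation}\label{eq:maxv}
\max_\cM v\lesssim v(a)\lesssim t\,e^{\kappa W(a)/\sigma}.
\end{equation}
Let $A$ attain the maximum in \eqref{eq:dual}. If $T_{B,r}\le t$, then one of the first $\nu$ steps starts in $A$ and visits $\cC(\cM\setminus A,r)$. By (S2),
\begin{equation}\label{eq:lower}
\PP(T_{B,r}\le t)\lesssim e^{-H(A)/\sigma}\max_\cM v\lesssim t\,e^{-\Gamma(a,B)/\sigma}.
\end{equation}
If $B=B_a$, the same bound holds for $\PP(\Tb\le t)$. The only additional possibility is that a particle enters $\{V<V(a)\}$ during a step from some $c\in A$. As $V(c)\geq V(a)$, this is covered by Corollary \ref{c:upper}(b) with $E_0=V(a)$.

\emph{Upper bounds.} Start anywhere and let $\nu=n_0\wedge\inf\{n:\xi_n\in B\}$. Then $v=0$ on $B$, and we list $B$ last. Summing \eqref{eq:sorted} gives, for $c\notin B$,
\[
v(c)\lesssim\max\big\{\PP(\xi_0\in A)\,e^{H(A)/\sigma}:c\in A\subset\cM\setminus B\big\}.
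\]
By \eqref{eq:dual}, the right side is at most $e^{\Phi(c,B)/\sigma}$. If $\xi_0=a\notin B$, it is also at most $e^{\Phi(a,B)/\sigma}$. Now $\E\nu=\sum_{c\notin B}v(c)e^{-\kappa W(c)/\sigma}$, and $\E\tau_\nu\lesssim1+\E\nu$ by (S1) and \eqref{eq:relax}. Letting $n_0\to\infty$, we get
\begin{equation}\label{eq:upper}
\sup_\x\E_\x T_{B,r}\lesssim\max_{c\notin B}e^{\Gamma(c,B)/\sigma},\qquad\sup_{\x\in\cC(a,r)}\E_\x T_{B_a,r}\lesssim e^{\Gamma(a,B_a)/\sigma}.
\end{equation}
The second bound uses $W(c)\geq W(a)$ for $c\notin B_a$.

We have $\Tb\le\Ta\le T_{B_a,r}$, and $\ve$ is arbitrary. So \eqref{eq:lower}, \eqref{eq:upper} and Markov's inequality prove both statements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gibbs}(ii)]
Start from $\Pi_\sigma$ and let $\nu=\min\{n:\tau_n\geq t\}$. By (S1), $\nu\le t+1$ and $t\lesssim1+\E\nu$. By \eqref{eq:sorted}, $\max v\lesssim\min v+e^{C/\sigma}$. Since $\E\nu=\sum_cv(c)e^{-\kappa W(c)/\sigma}$, it follows that for $t$ large enough, depending on $\sigma$,
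\begin{equation}\label{eq:equi}
t\,e^{\kappa\min W/\sigma}\lesssim v(c)\lesssim t\,e^{\kappa\min W/\sigma}\qquad\text{for all }c\in\cM .
\end{equation}
The mean time spent in $\cC(y,r)$ during $[0,t]$ is $t\,\Pi_\sigma(\cC(y,r))$.

By (S1), (S2) and $H(c,y)\geq\kappa W(y)$, a step from $c$ spends a mean time $\lesssim e^{\kappa(W(c)-W(y))/\sigma}$ in $\cC(y,r)$. Conversely, by Lemma \ref{l:paths}(b), a step from $\pi(y)$ reaches $\cC(y,r/2)$ within time $\sigma^{-2}-1$ with probability $\gtrsim e^{\kappa(W(\pi(y))-W(y))/\sigma}$. By Lemma \ref{l:family}, it then stays in $\cC(y,r)$ for one unit of time with probability at least $1/2$. At most one of the first $\nu$ steps ends after time $t$. Therefore
\begin{align*}
t\,\Pi_\sigma(\cC(y,r))&\lesssim1+e^{-\kappa W(y)/\sigma}\max v,\\
1+t\,\Pi_\sigma(\cC(y,r))&\gtrsim e^{-\kappa W(y)/\sigma}\min v .
\end{align*}
Insert \eqref{eq:equi}, divide by $t$ and let $t\to\infty$. The claim follows because $N\sigma\to\kappa$, and because $\ve$ can be taken arbitrarily small as $r\to0$.
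\end{proof}

\begin{proof}[Proof of Theorem \ref{t:route}]
Let $f(E)$ be the function minimized in \eqref{eq:two}. Minimizing sequences of $f$ are bounded. If one of them has a limit point $E$, then $\Gamma_{\kappa'}\le\Gamma_\kappa+(\kappa'-\kappa)\log(E/V(a))$ for all $\kappa'>0$. Differentiability forces $E=E_*$. Consequently
\[
c_\eta:=\inf\{f(E):E\geq V(a),\ |E-E_*|\geq\eta/4\}-\Gamma_\kappa>0 .
\]
Take $\ve\le\eta/4$ small compared with $c_\eta$. Take $\beta$ and $r\le r_0$ from Proposition \ref{p:upper}, and put $t_*=e^{(\Gamma_\kappa+\ve)/\sigma}$. Let $s_0=0$ and $s_{k+1}=\inf\{t\geq s_k+1:\X_t\in\cC(a,r)\}$.

By Theorem \ref{t:main}, Lemma \ref{l:family} and \eqref{eq:relax}, the following holds with probability tending to $1$. We have $\Tb\le t_*$. For every $k\le t_*$ with $s_k<\infty$, the system stays in $\cC(a,2r)$ during $[s_k,s_k+1]$ and visits $\cC(\cM,r)$ during $[s_k+1,s_k+e^{\beta/\sigma}]$.

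On this event, let $k\le t_*$ be the last index with $s_k\le\Tb$. Then $s_k\le\Tl\le s_k+1$. Since the level is at least $V(a)$ up to time $\Tb$, its suprema over $[s_k,\Tb]$ and over $[\Tl,\Tb]$ differ by at most $Cr$. This is at most $\eta/2$ for small $r$. Also $\Tb\le s_k+e^{\beta/\sigma}$, because neither $\cC(a,r)$ nor $\cC(b,r)$ is visited during $[s_k+1,\Tb)$.

Apply Proposition \ref{p:upper} at each time $s_k$, $k\le t_*$. Take for $\tau$ the next time a particle enters $\{V<V(a)\}$, for $\mathcal Z$ the closure of that set, and $I=\{E\geq V(a):|E-E_*|\geq\eta/2\}$. As in Corollary \ref{c:upper}(b), $S_E(a,\mathcal Z)=S_E(a,b)$ for $E\geq V(a)$. So the probability in the theorem is at most
\[
o(1)+(t_*+1)\,e^{-(\Gamma_\kappa+c_\eta-C\ve)/\sigma},
\]
which tends to $0$.
\end{proof}

\subsection{Unbounded potentials}\label{s:Rd}

\begin{proof}[Proof of Theorems \ref{t:main} and \ref{t:route} on $\Rd$]
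Let $M=1+\max_{c,c'\in\cM}H(c,c')$ and $E_1=e^{M/\kappa}$. Choose $R$ such that all critical points lie in $\{|x|<R\}$ and
\[
V(x)>E_1,\qquad\kappa\min W+\sqrt{2(V(x)-E_1)}\geq M\qquad\text{for }|x|\geq R .
\]
On a large torus, choose a smooth $\tilde V$ with finitely many critical points which equals $V$ on $\{|x|\le R+2\}$ and exceeds $E_1$ outside $\{|x|<R\}$. To construct it, first extend $V$ smoothly from $\{|x|\le R+3\}$, keeping it above $E_1$ outside $\{|x|<R\}$. Then glue the extension to a $C^2$-close Morse function across $\{R+2\le|x|\le R+3\}$, where $\nabla V\neq0$.

Consider a path crossing $\{R\le|x|\le R+1\}$. For either potential and every $E\geq\min V$, it satisfies
\begin{equation}\label{eq:far}
\kappa\log E+S_E(\gamma)\geq M .
\end{equation}
This is clear for $E\geq E_1$, and follows from the choice of $R$ for $E<E_1$. Hence $\kappa\log E+S_E(c,c')$, for $c,c'\in\cM$, is the same for the two potentials whenever one of its two values is below $M$. Moreover $H\geq M$ between an original minimum and any new one. So $B_a$ and $\Gamma:=\Gamma(a,B_a)$ are unchanged, and so are the minimizing sequences in \eqref{eq:two}.

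Start the torus system with all particles at $a$. The first visit of a particle to $\{|x|=R+1\}$ occurs during a step from an original minimum. By Proposition \ref{p:upper}, (S1), \eqref{eq:far} and \eqref{eq:maxv}, it occurs by time $t\geq1$ with probability
\[
\lesssim e^{-M/\sigma}\max v\lesssim t\,e^{-(\Gamma+1)/\sigma}.
\]
For $t=e^{(\Gamma+1/2)/\sigma}$ and small $\ve$ this tends to $0$. The two systems can be coupled to agree until that visit. Hence, with probability tending to $1$, they agree up to time $t$ and visit no new well before it.

Theorem \ref{t:main} on $\Rd$ now follows from the torus case. The proof of Theorem \ref{t:route} used $\cM=\{a,b\}$ only to know that $B_a=\{b\}$ and that no third well is visited before $\Tb$, so it applies as well.
\end{proof}

\end{document}
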